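\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\renewcommand{\thesubsection}{\arabic{section}.\alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\F}{\mathcal F}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}

\title{On the Recovery of the Quenched State from a Single Sample of the Zero-Field SK Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quenched state of a spin glass is defined by an average over the disorder. We show that in the Sherrington--Kirkpatrick model, with Gaussian couplings and no external field, this can be replaced by an average over the size of one fixed sample. For almost every infinite array of couplings, and at all positive temperatures at once, Gibbs expectations of overlap functions averaged over the sizes $N-L<M\le N$, with $L\gg(\ln N)^2$, converge to their values in the Parisi solution. At each fixed positive temperature, the averages over all sizes up to $N$ converge almost surely for local spin observables as well. Thus the empirical metastate of Newman and Stein exists without passing to subsequences. The mechanism is a loss of memory: outside an event of probability exponentially small in $k$, averaging over the couplings of the last $k$ spins alone reproduces a given quenched overlap average to a prescribed accuracy. We also show that the states at distinct temperatures become independent, so that averages over a fixed temperature interval converge in mean square. This last statement, and the identification of the limits, use recent theorems of Aronow and Lopatto.
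\end{abstract}

\section{Introduction}

Our subject is the relation between the quenched state of the Sherrington--Kirkpatrick (SK) model \cite{SK} and the Gibbs states of a single sample.

Fix an infinite array $J=(J_{ij})_{i<j}$ of independent standard Gaussian variables. All sizes and temperatures will use this one array. The Gibbs state $G_{N,\beta}$ on $\{-1,1\}^N$ has weights proportional to $e^{-\beta H_N}$, where
\begin{equation}
H_N(\sigma)=-\frac1{\sqrt N}\sum_{1\le i<j\le N}J_{ij}\sigma_i\sigma_j ,\qquad 0<\beta<\infty .
\end{equation}
Configurations $\sigma^1,\sigma^2,\dots$ drawn independently at the same $J$ are called replicas, and their overlaps are
\begin{equation}
q_{l,l'}=\frac1N\sum_{i\le N}\sigma^l_i\sigma^{l'}_i .
\end{equation}

Aizenman and Contucci \cite{AC} started from a contrast. At fixed $J$ the low temperature state is not expected to converge in $N$, or to depend regularly on $\beta$, whereas its disorder average should do both. From the assumed regularity they deduced that the quenched state is stable under certain random deformations, among them the addition of a spin. The convergence of the disorder average has recently been proved by Aronow and Lopatto \cite{AL}. Here we take up the other side of the contrast, and show that the quenched state describes the statistics of the erratic motion of one sample.

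Newman and Stein \cite{NS1} proposed to describe such motion by the empirical metastate $N^{-1}\sum_{M\le N}\delta_{G_{M,\beta}}$. For short range models they obtained its almost sure convergence, to the metastate of \cite{AW}, along sufficiently sparse sequences of volumes. K\"ulske \cite{K} showed that sparseness cannot be dropped in general: in the random field Curie--Weiss model and in the Hopfield model with finitely many patterns, the empirical metastate can converge in law and fail to converge almost surely. For the SK model the closest results known to us are the recurrence of every local configuration in the ground states \cite{NS2} and the study of the metastate average in \cite{Re}. Neither gives frequencies for a fixed sample.

The results are as follows. All of them concern zero field and positive temperature.
\begin{itemize}
\item[1)] Almost surely, for all $\beta$ at once, the average of an overlap function over a window of $L\gg(\ln N)^2$ consecutive sizes ending at $N$ converges to its quenched value.
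\item[2)] For each $\beta$, the empirical metastate converges almost surely along the full sequence of sizes, to a limit which does not depend on $J$.
\item[3)] The couplings of the last $k$ spins suffice to regenerate the quenched overlap distribution, to a prescribed accuracy, except for a set of earlier couplings whose probability is exponentially small in $k$.
\item[4)] The states at distinct temperatures are asymptotically independent. Averages over a fixed interval of temperatures converge in mean square to their quenched values.
\end{itemize}

Stability does not by itself imply these statements, since every Ruelle cascade \cite{Ru} is stable. Nor does convergence in law. A fixed sample passes infinitely often through long ranges of sizes in which slowly varying statistics of $J$ are atypical. We therefore have to identify the state after conditioning on rare events, and most of the work goes into that.

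\section{The quenched state and the single sample}

\subsection{Notation}

Gibbs expectations, for any number of replicas, are written $\la-\ra_{N,\beta}$. Probability and expectation over $J$ are $P$ and $\Av$, and $E_{N,\beta}=\Av\la-\ra_{N,\beta}$. Subscripts are dropped when they are clear. The $\sigma$-field generated by the couplings among the first $M$ spins is $\F_M$; it is trivial for $M\le1$. The letter $I$ always denotes a compact interval $[\beta_-,\beta_+]\subset(0,\infty)$.

An \emph{observable} $\varphi$ is a continuous function of the overlaps of $n$ replicas and of their first $r$ spins, for some $n$ and $r$. If $r=0$ we speak of an \emph{overlap observable}. Sizes $N\le r$ may be ignored throughout. A product of Gibbs expectations is again a Gibbs expectation, with more replicas. Statements about the averages of all the $\la\varphi\ra$ are therefore also statements about their empirical distributions.

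By adding independent fair spins we regard $G_{N,\beta}$ as a point of the compact space $\mathcal M(\mathcal S)$ of probability measures on $\mathcal S=\{-1,1\}^{\mathbb N}$.

We use two results of \cite{AL} (Theorem 1.2 and Section 9 there).
\begin{itemize}
\item[(A)] For each $\beta$, the overlap array converges in law under $E_{N,\beta}$. In the limit $|q_{1,2}|$ is distributed according to the Parisi measure $\zeta_\beta$, and the array is that of the corresponding Ruelle cascade, with independent fair signs attached to the replicas. Its off-diagonal entries are the scalar products of independent samples from a random measure $\Gamma_\beta$, carried by a sphere of non-random radius in a Hilbert space.
\item[(B)] For $\beta\ne\beta'$, the overlap of a replica from $G_{N,\beta}$ with one from $G_{N,\beta'}$ tends to zero in probability.
\end{itemize}

Given $\Gamma_\beta$, let $h_1,\dots,h_r$ be independent centered Gaussian fields whose covariance is the scalar product. Sample pairs $(s,v)$, with $s\in\{-1,1\}^r$, independently from the probability measure proportional to
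\begin{equation}\label{eq:limit}
\exp\Big(\beta\sum_{i\le r}s_ih_i(v)\Big)\,\Gamma_\beta(dv).
\end{equation}
Let $E_\beta(\varphi)$ be the total expectation of $\varphi$, with the $s$'s as spins and the scalar products of the $v$'s as overlaps. A standard cavity argument, given in the appendix, turns (A) into
\begin{equation}\label{eq:mean}
E_{N,\beta}(\varphi)\longrightarrow E_\beta(\varphi)\qquad\text{for every observable }\varphi .
\end{equation}
Products of spin correlations span a dense subalgebra of the continuous functions on $\mathcal M(\mathcal S)$. Hence the law of $G_{N,\beta}$ converges to a measure $\kappa_\beta$ on $\mathcal M(\mathcal S)$, which we call the Parisi metastate.

\subsection{Statement of the results}

\begin{thm}\label{thm:overlap}
Let $1\le L_N\le N$ be integers with $L_N/(\ln N)^2\to\infty$. For almost every $J$, the following holds for all $\beta\in(0,\infty)$ and all overlap observables $f$:
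\begin{equation}
\lim_{N\to\infty}\frac1{L_N}\sum_{N-L_N<M\le N}\la f\ra_{M,\beta}=E_\beta(f).
\end{equation}
\end{thm}

\begin{thm}\label{thm:meta}
Fix $\beta\in(0,\infty)$. For almost every $J$, and all observables $\varphi$,
\begin{equation}
\lim_{N\to\infty}\frac1N\sum_{M\le N}\la\varphi\ra_{M,\beta}=E_\beta(\varphi).
\end{equation}
In particular $N^{-1}\sum_{M\le N}\delta_{G_{M,\beta}}$ converges weakly to $\kappa_\beta$, almost surely.
\end{thm}

Both theorems rest on the next one, whose proof uses neither (A) nor (B).

\begin{thm}\label{thm:memory}
For each overlap observable $f$, interval $I$ and $\eps>0$ there is $c>0$ such that, for all $\beta\in I$ and all $N,k\ge1$,
\begin{equation}\label{eq:memory}
P\Big(\big|\Av\big(\la f\ra_{N,\beta}\,\big|\,\F_{N-k}\big)-E_{N,\beta}(f)\big|>\eps\Big)\le c^{-1}e^{-ck}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:temp}
For distinct $\beta_1,\dots,\beta_d\in(0,\infty)$ and observables $\varphi_1,\dots,\varphi_d$,
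\begin{equation}\label{eq:indep}
\Av\prod_{j\le d}\la\varphi_j\ra_{N,\beta_j}\longrightarrow\prod_{j\le d}E_{\beta_j}(\varphi_j).
\end{equation}
For every observable $\varphi$ and fixed interval $I$, the integral $\int_I\la\varphi\ra_{N,\beta}\,d\beta$ converges in $L^2(P)$ to $\int_IE_\beta(\varphi)\,d\beta$.
\end{thm}

\noindent{\bf Remark.} For $\beta>1$ the measure $\zeta_\beta$ is not a point mass \cite{Lo}. By Theorem~\ref{thm:overlap} and the identities \eqref{eq:GG} below, the empirical variance of the numbers $\la q_{1,2}^2\ra_{M,\beta}$, $M\le N$, then tends to $\frac13\mathrm{Var}_{\zeta_\beta}(q^2)>0$. So for almost every $J$ this sequence fails to converge at every $\beta>1$, and the averaging is needed.

\section{Identities which survive conditioning}\label{sec:id}

We derive the Ghirlanda--Guerra identities \cite{GG}, for all even functions of the overlap, in a state conditioned on a rare event of the earlier couplings. Only the couplings of the last spin will be integrated by parts.

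Without the conditioning these identities are a theorem of \cite{AL}. The idea of resolving the overlap through very large cavity fields also appears there, in combination with the Parisi equation. We shall instead apply that idea twice in succession, and no information on the Parisi solution will be needed.

\subsection{The conditioned state}

Consider a sequence of sizes $N$, integers $k$ and events $A\in\F_{N-k}$ such that
\begin{equation}\label{eq:adm}
k\to\infty,\qquad k/N\to0,\qquad k^{-1}\ln P(A)\to0 .
\end{equation}
Limits in this section are taken along that sequence. Put
\[
\nu(-)=\Av\big(\la-\ra\,\big|\,A\big).
\]
The sure event is a possible choice of $A$, so whatever is proved for $\nu$ holds for $E$ too. We use replicas $\sigma^1,\dots,\sigma^n$ and $\tau^1,\dots,\tau^n$, where $\sigma^l$ and $\tau^l$ are drawn at an inverse temperature $b_l\in I$, which may depend on $N$.

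Call $O=\{1,\dots,N-k\}$ the old sites and $W=\{N-k+1,\dots,N\}$ the new ones. The state $\nu$ is invariant under permutations of $W$. We regard $J$ as a symmetric $N\times N$ matrix with zero diagonal, and for $u,u'\in\mathbb R^N$ we write
\[
u\cdot u'=\frac1N\sum_ju_ju'_j,\qquad |u|^2=u\cdot u,\qquad h_i(u)=\frac1{\sqrt N}\sum_jJ_{ij}u_j .
\]
Lipschitz constants in $J$ refer to the norm $\|J\|_2=(\sum_{i<j}J_{ij}^2)^{1/2}$, which is at least $\|J\|_{\op}/\sqrt2$. The event $\Omega_N=\{\|J\|_{\op}\le3\sqrt N\}$ has probability at least $1-Ce^{-cN}$.

By \eqref{eq:adm}, an event whose $E$-probability is at most $Ce^{-ck}$ has $\nu$-probability tending to zero. We have two sources of such bounds. Let $\tilde J_{ij}=J_{ij}\sigma^1_i\sigma^1_j$.

\begin{lem}\label{lem:conc}
{\rm(i)} Let $U$ be a function of $\tilde J$ which is bounded uniformly in $N$, and is Lipschitz on $\Omega_N$ with constant $O(k^{-1/2})$. Then $U-E(U)\to0$ in $L^1(\nu)$.

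{\rm(ii)} Let $\xi_1,\dots,\xi_N$ be uniformly bounded variables which are exchangeable under $E$. Then $k^{-1}\sum_{i\in W}\xi_i-N^{-1}\sum_{i\le N}\xi_i\to0$ in $L^1(\nu)$.
\end{lem}

\begin{proof}
The partition function $Z$ and the operator norm take the same values at $J$ and at $\tilde J$. Under $E$, therefore, $\tilde J$ has a density proportional to
\[
\exp\Big(-\tfrac12\|\tilde J\|_2^2+\frac{b_1}{\sqrt N}\sum_{i<j}\tilde J_{ij}-\ln Z(\tilde J)\Big).
\]
As $\ln Z$ is convex, the Hessian of the exponent is at most $-1$. Under such a measure a function with Lipschitz constant $\lambda$ has variance at most $\lambda^2$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\lambda^2}$ \cite{Le}. Apply this to an extension of $U$ from $\Omega_N$ with the same bound and Lipschitz constant. This proves (i).

In (ii), given the unordered values of the $\xi_i$, those with $i\in W$ form under $E$ a sample without replacement. Hoeffding's inequality \cite{H} bounds the probability of a deviation $t$ by $2e^{-ckt^2}$.
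\end{proof}

The log-concavity of the disorder given a configuration has been used before to obtain concentration in spin glasses; see \cite{BM}. Applied to $H_N(\sigma^1)$ it bounds the variance under $E$ by $N/2$. Since $\sum_\sigma|\partial_\beta G_{N,\beta}(\sigma)|=\la|H_N-\la H_N\ra|\ra$, we get
\begin{equation}\label{eq:TV}
\Av\sum_\sigma|G_{N,\beta}(\sigma)-G_{N,\beta'}(\sigma)|\le|\beta-\beta'|\sqrt{N/2}.
\end{equation}

\subsection{A spin in a large field}

If the couplings of the last spin have a large component along a vector $u$, then in any replica $\rho$ that spin records the sign of $u\cdot\rho$. To express this, choose for each $x>0$ a smooth odd function $\psi=\psi_x\not\equiv0$ which is nonnegative on $(0,\infty)$ and vanishes unless $x\le|y|\le x+1$.

\begin{lem}\label{lem:field}
Let $u\in\mathbb R^N$ depend only on the couplings in $\F_{N-1}$ and on $\sigma^1_1,\dots,\sigma^1_{N-1}$. Suppose that $u_N=0$ and $|u|\le B$, and put $y=h_N(u)$. For any of the replicas $\rho$, including $\sigma^1$,
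\begin{equation}\label{eq:field}
\nu\Big(|\psi(y)|\,|u\cdot\rho|-\psi(y)\,\rho_N\,u\cdot\rho\Big)\le\frac{CB^2}{x}\,\nu\big(|\psi(y)|\big),
\end{equation}
where $C$ depends only on $I$. Moreover, for each $\delta>0$ we have $\nu(|\psi(y)|)\ge p\,\nu(|u|\ge\delta)$, with $p>0$ depending only on $\psi,\delta,B$ and $I$.
\end{lem}

\begin{proof}
Condition on $\F_{N-1}$ and on the first $N-1$ spins of $\sigma^1$ and $\rho$. We may assume $u\ne0$. Since $A\in\F_{N-1}$, the row $g=(J_{Nj})_{j<N}$ has a density $e^{V(g)}$ relative to the standard Gaussian measure, where each of the (at most two) replicas contributes to $V$, up to a constant, a term
\[
\ln\cosh bh_N(\sigma)-\ln\la\cosh bh_N\ra' .
\]
Here $\la-\ra'$ is the Gibbs state with spin $N$ deleted, which does not involve $g$. Thus $V$ is Lipschitz with constant $D=4\beta_+$. Given $g$ as well, $\rho_N$ has mean $\tanh bh_N(\rho)$, with $b$ the inverse temperature of $\rho$.

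Decompose
\[
h_N(\rho)=\frac{u\cdot\rho}{|u|^2}\,y+z,
\]
where $z$ is the Euclidean product of $g$ with a vector orthogonal to $u$ and of length at most one. Integration by parts at fixed $y$ bounds the conditional mean of $z^2$ by $1$ plus $D$ times that of $|z|$. The conditional mean of $|z|$ is therefore at most $1+D$.

Suppose that $|y|\ge x$ and $a=|u\cdot\rho|\,x/B^2>0$. Given $y$, the probability that $\rho_N\ne\sgn(y\,u\cdot\rho)$ is at most that of $|z|>a/2$ plus $e^{-\beta_-a}$. Hence it is at most $(2+2D+1/\beta_-)/a$. The integrand on the left of \eqref{eq:field} equals $2|\psi(y)||u\cdot\rho|$ on this event and zero off it. This proves \eqref{eq:field}.

The conditional density of $y/|u|$ relative to the standard Gaussian also has a $D$-Lipschitz logarithm. Being normalized, it is at least $c(D)e^{-D|t|}$ at the point $t$. This gives the lower bound.
\end{proof}

\subsection{Linear functions of a replica}

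By a \emph{probe} we mean a vector of the form
\begin{equation}
u_j=\sigma^1_j\,\chi\big(\sigma^1_j\,h_j(\sigma^1 1_O)\big)\quad(j\in O),\qquad u_j=0\quad(j\in W).
\end{equation}
The function $\chi$ is non-random. It may depend on $N$, but its supremum norm and Lipschitz constant are bounded by a fixed $B$. Probes form a linear space, and they involve only the old spins and the couplings among them.

\begin{lem}\label{lem:probe}
Let $u$ be a probe, and let $F$ be a function of the overlaps of $\sigma^1,\dots,\sigma^n$ with $|F|\le1$. Then
\begin{equation}\label{eq:probe}
\sum_{l\le n}b_l\,\nu\Big(F\big(|u\cdot\sigma^l|-|u\cdot\tau^l|\big)\Big)-b_1\,\nu(F)\,E\big(|u\cdot\sigma^1|-|u\cdot\tau^1|\big)\longrightarrow0 .
\end{equation}
\end{lem}

\begin{proof}
Let $y_i=h_i(u)$ and
\[
X=\frac1k\sum_{i\in W}\big(y_i\psi(y_i)-|u|^2\psi'(y_i)\big),\qquad Y=\frac1k\sum_{i\in W}|\psi(y_i)| .
\]
The functions $y\psi(y)$, $\psi'(y)$ and $|\psi(y)|$ are even, so $X$, $Y$ and $|u|^2$ are bounded functions of $\tilde J$. To estimate their Lipschitz constants take $\sigma^1=(1,\dots,1)$. For $J,J'\in\Omega_N$, with primes marking the quantities built from $J'$,
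\begin{gather*}
|u-u'|\le BN^{-1/2}\|J-J'\|_{\op},\\
\Big(\sum_i(y_i-y_i')^2\Big)^{1/2}\le\|J-J'\|_{\op}|u|+\|J'\|_{\op}|u-u'|\le4B\|J-J'\|_{\op}.
\end{gather*}
Thus Lemma~\ref{lem:conc}(i) applies to all three.

Passing to a subsequence, we may assume that $E(|u|^2)$ converges. If the limit is zero, then so is that of $\nu(|u|^2)$, and every term in \eqref{eq:probe} tends to zero. Otherwise the lower bound in Lemma~\ref{lem:field} gives $\liminf E(Y)>0$ for each fixed $x$.

The probe, $F$ and $A$ do not depend on the couplings of spin $N$. Integrating by parts in these couplings,
\[
\nu\Big(F\big(y_N\psi(y_N)-|u|^2\psi'(y_N)\big)\Big)=\sum_{l\le n}b_l\,\nu\Big(F\,\psi(y_N)\big(\sigma^l_N\,u\cdot\sigma^l-\tau^l_N\,u\cdot\tau^l\big)\Big).
\]
On the right, replace each $\psi(y_N)\rho_N\,u\cdot\rho$ by $|\psi(y_N)||u\cdot\rho|$. The difference of these two expressions has a fixed sign, so \eqref{eq:field} controls the error in the presence of $F$ too. By the symmetry among the new sites we may then average the site index of $y_N$ over $W$. We obtain
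\[
\Big|\nu(FX)-\sum_{l\le n}b_l\,\nu\Big(FY\big(|u\cdot\sigma^l|-|u\cdot\tau^l|\big)\Big)\Big|\le\frac{C'}x\,\nu(Y),
\]
with $C'$ depending only on $n$, $B$ and $I$. Replace $X$ and $Y$ by $E(X)$ and $E(Y)$, and divide by $E(Y)$:
\[
\Big|\nu(F)\,\frac{E(X)}{E(Y)}-\sum_{l\le n}b_l\,\nu\Big(F\big(|u\cdot\sigma^l|-|u\cdot\tau^l|\big)\Big)\Big|\le\frac{C'}x+o(1).
\]
The ratio $E(X)/E(Y)$ does not depend on $A$, $F$ or $n$. Eliminate it by means of the same inequality for the sure event, with $F=1$ and $n=1$. Finally let $x\to\infty$.
\end{proof}

The probe $\sigma^11_O$ gives an identity for the function $|q|$. To reach other functions we construct a probe which measures the sign of the overlap. It is supported on the old sites at which $\sigma^1$ feels a very large field.

\begin{lem}\label{lem:sign}
For each $\eta>0$ there is a probe $v$, not depending on $A$, such that for any of the replicas $\rho$, with $q=\sigma^1\cdot\rho$,
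\[
\limsup\ \nu\big(|q|\,|v\cdot\rho-\sgn q|\big)\le\eta .
\]
\end{lem}

\begin{proof}
Write $h_j=h_j(\sigma^1)$ and
\[
T=\frac1N\sum_{j\le N}|\psi(h_j)|,\qquad S=\frac1N\sum_{j\le N}\psi(h_j)\rho_j,\qquad p_N=E(T).
\]
We use Lemma~\ref{lem:field} with $u$ equal to $\sigma^1$ with its last entry set to zero. Then $y=h_N$ and $|u\cdot\rho-q|\le1/N$. In particular $p_N=E(|\psi(h_N)|)$ is bounded away from zero.

The variable $T$ is a function of $\tilde J$ with Lipschitz constant $O(N^{-1/2})$, so $T-p_N\to0$ in $L^1(\nu)$. By Lemma~\ref{lem:conc}(ii), $T$ and $S$ may be replaced by the corresponding averages over $W$. The symmetry among the new sites then gives $\nu(|\psi(h_N)|)=p_N+o(1)$, and
\[
\nu\big(|q|T-qS\big)=\nu\big(|\psi(h_N)|\,|q|-\psi(h_N)\rho_Nq\big)+o(1)\le\frac Cx\,p_N+o(1).
\]
Since $|S|\le T$, the integrand on the left equals $|q|\,|S-T\sgn q|$. Hence
\[
\nu\big(|q|\,|S/p_N-\sgn q|\big)\le C/x+o(1).
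\]

Let $v$ be the probe with $\chi=\psi/p_N$, so that $v_j=\psi(h_j(\sigma^11_O))/p_N$ for $j\in O$. On $\Omega_N$,
\[
\frac1N\sum_j\big(h_j-h_j(\sigma^11_O)\big)^2\le\frac{9k}N\longrightarrow0 .
\]
The new sites contribute $O(k/N)$ to $S$. Therefore $v\cdot\rho-S/p_N\to0$ in $L^1(\nu)$, and it suffices to take $x=C/\eta$.
\end{proof}

\begin{prop}\label{prop:GG}
Assume \eqref{eq:adm}. For every even continuous function $g$ on $[-1,1]$, and $F$ as in Lemma~\ref{lem:probe},
\begin{equation}\label{eq:main}
\sum_{l\le n}b_l\,\nu\Big(F\big(g(\sigma^1\cdot\sigma^l)-g(\sigma^1\cdot\tau^l)\big)\Big)-b_1\,\nu(F)\,E\big(g(1)-g(\sigma^1\cdot\tau^1)\big)\longrightarrow0 .
\end{equation}
\end{prop}

\begin{proof}
Constants and the functions $g_\theta(q)=\min(|q|,\theta)$, $0<\theta\le1$, span a dense set of even continuous functions. So it is enough to treat $g_\theta$. Put
\[
\Theta(q,s)=\tfrac12\big(|q|+\theta|s|-|q-\theta s|\big).
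\]
Then $\Theta(q,\sgn q)=g_\theta(q)$. Also $0\le\Theta(q,s)\le|q|$, and $\Theta$ is $1$-Lipschitz in each variable. Consequently
\begin{equation}\label{eq:theta}
|\Theta(q,s)-g_\theta(q)|\le\min\big(|q|,|s-\sgn q|\big)\le\big(|q|\,|s-\sgn q|\big)^{1/2}.
\end{equation}
Apply Lemma~\ref{lem:probe} to the three probes $\sigma^11_O$, $v$ and $\sigma^11_O-\theta v$, with $v$ from Lemma~\ref{lem:sign}. Since $k/N\to0$, a linear combination of the results is \eqref{eq:main} with $\Theta(\sigma^1\cdot\rho,v\cdot\rho)$ in place of each $g(\sigma^1\cdot\rho)$. By \eqref{eq:theta}, passing from $\Theta$ to $g_\theta$ costs $O(\sqrt\eta)$ in the limit, both under $\nu$ and under $E$. Let $\eta\to0$.
\end{proof}

Note that the last expectation in \eqref{eq:main} is the unconditioned one. This is how the conditioned state is tied to the quenched state.

\section{From the identities to the loss of memory}

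Take all the $b_l$ equal. Along a subsequence, the law of $|q_{1,2}|$ under $E$ converges to some $\zeta$, and the overlap array converges in law under $\nu$. The limiting array is positive semidefinite with unit diagonal. Its law is invariant under permutations of the replicas, and under the reversal of any one of them. By Proposition~\ref{prop:GG}, for all $n\ge1$,
\begin{equation}\label{eq:GG}
\mathrm{Law}\big(|q_{1,n+1}|\ \big|\ (q_{l,l'})_{l,l'\le n}\big)=\frac1n\Big(\zeta+\sum_{l=2}^n\delta_{|q_{1,l}|}\Big).
\end{equation}

\begin{lem}\label{lem:unique}
The law of an array with these properties is determined by $\zeta$.
\end{lem}

For the absolute values this is known: the identities imply ultrametricity \cite{P1}, and the identities together with ultrametricity determine the law of the array from that of one entry (\cite{BR}, \cite[Ch.~2]{P2}). We also need the signs, so we give a signed version of Panchenko's duplication argument \cite{P1}.

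\begin{proof}
By the Dovbysh--Sudakov theorem \cite[Ch.~1]{P2}, the off-diagonal entries can be written as scalar products $(v^l,v^{l'})$ of independent samples from a random measure $\Gamma$ on a Hilbert space.

Let $a$ belong to the support of the law of $(q_{l,l'})_{l,l'\le n}$, where $n\ge2$, and put $a_*=\max_{l<n}|a_{l,n}|$. We claim that $a$ has an extension, in the support for $n+1$ replicas, with
\begin{equation}\label{eq:dup}
a_{l,n+1}=a_{l,n}\quad(l<n),\qquad|a_{n,n+1}|\le a_* .
\end{equation}
For $\eps>0$ let $\mathcal E$ be the event that $|q_{l,l'}-a_{l,l'}|<\eps$ for all $l,l'\le n$, and let
\[
\mathcal B=\{v:|(v,v^l)-a_{l,n}|<\eps\text{ for }l<n\},\qquad\mathcal C=\{v:|(v,v^n)|\ge a_*+\eps\}.
\]
On $\mathcal E$ none of $v^1,\dots,v^{n-1}$ is in $\mathcal C$. Apply \eqref{eq:GG} repeatedly, with replica $n$ in the role of replica $1$. Given the overlaps of the first $n$ replicas, the $j$-th moment of $\Gamma(\mathcal C)$ on $\mathcal E$ is found to be
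\[
\prod_{i=0}^{j-1}\frac{\alpha+i}{n+i},\qquad\alpha=\zeta\big([a_*+\eps,\infty)\big)\le1 .
\]
So $\Gamma(\mathcal C)$ has the $\mathrm{Beta}(\alpha,n-\alpha)$ distribution, or vanishes if $\alpha=0$. In either case $1_{\mathcal E}/\Gamma(\mathcal C)$ has infinite mean. On the other hand $1_{\mathcal E}/\Gamma(\mathcal B)$ has mean at most one, because $\mathcal E$ requires $v^n\in\mathcal B$ and $\mathcal B$ does not depend on $v^n$. Hence, with positive probability, $\mathcal E$ occurs and $\Gamma(\mathcal B)>\Gamma(\mathcal C)$. The same is then true of the event that $\mathcal E$ occurs and $v^{n+1}\in\mathcal B\setminus\mathcal C$. Letting $\eps\to0$ proves \eqref{eq:dup}, by compactness.

Now let $a$ be in the support for three replicas. After a permutation and a reversal, $a_{1,2}\ge|a_{1,3}|,|a_{2,3}|$. Use \eqref{eq:dup} to produce $m$ copies of each of the first two points. The resulting matrix is the Gram matrix of unit vectors. All its off-diagonal entries are at most $a_{1,2}$ in absolute value, and those between the two groups equal $a_{1,2}$. The barycenters of the groups are therefore at squared distance at most $2/m$. Taking the scalar product with the third point gives $|a_{1,3}-a_{2,3}|\le\sqrt{2/m}$, and so $a_{1,3}=a_{2,3}$.

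Thus the array $|q_{l,l'}|$ is ultrametric, and $q_{1,2}q_{2,3}q_{1,3}\ge0$ almost surely. The result quoted above, applied to the Gram array $q_{l,l'}^2$, determines the law of the absolute values.

It remains to compute the mean of a signed monomial. It is zero if some replica has odd degree. Otherwise the monomial is a product over cycles. If the overlaps along a cycle are all nonzero, then by ultrametricity so are those along its chords, and a triangulation shows that the product along the cycle is positive. The monomial therefore equals its absolute value.
\end{proof}

The lemma applies to the limits under $\nu$ and under $E$, with the same $\zeta$. Hence, under \eqref{eq:adm},
\begin{equation}\label{eq:same}
\nu(f)-E(f)\longrightarrow0\qquad\text{for every overlap observable }f .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Assume $|f|\le1$. We first find $c\le1$ such that \eqref{eq:memory} holds for $k\le cN$. If there is none, then for each $j\ge2$ there are $\beta_j\in I$ and $k_j\le N_j/j$ for which the probability exceeds $je^{-k_j/j}$. This forces $k_j\to\infty$. The deviation has a fixed sign on an event $A_j\in\F_{N_j-k_j}$ of probability at least $e^{-k_j/j}$. These data satisfy \eqref{eq:adm} and contradict \eqref{eq:same}.

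For $cN<k\le N$, let $\Delta$ be the deviation in \eqref{eq:memory} for $k'=\lfloor cN\rfloor\ge ck-1$, with $c$ chosen for the tolerance $\eps/2$. The deviation for $k$ is $\Av(\Delta|\F_{N-k})$, whose modulus is at most $\eps/2+2P(|\Delta|>\eps/2\,|\,\F_{N-k})$. Markov's inequality gives \eqref{eq:memory} with a smaller constant. For $k>N$ the deviation is zero.
\end{proof}

\section{Averages over the size}

We split each term of a size average into the part which could be predicted $k$ steps earlier and a remainder. The remainders always cancel. Indeed, let $Y_M$ be $\F_M$-measurable with $|Y_M|\le1$, and let $\Lambda$ be an interval of $L$ sizes. Within each residue class modulo $k$, the variables $Y_M-\Av(Y_M|\F_{M-k})$ are martingale differences. By Hoeffding's lemma within the classes, and H\"older's inequality across them, their total $\Sigma$ satisfies $\Av\,e^{\lambda\Sigma}\le e^{kL\lambda^2/2}$. Thus
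\begin{equation}\label{eq:azuma}
P\Big(\Big|\frac1L\sum_{M\in\Lambda}\big(Y_M-\Av(Y_M|\F_{M-k})\big)\Big|>\eps\Big)\le2e^{-\eps^2L/2k}.
\end{equation}
For overlap observables, Theorem~\ref{thm:memory} and a union bound over $M\in\Lambda$ control the predictable parts. The choice $k=\lceil\sqrt L\rceil$ yields the following.

\begin{prop}\label{prop:window}
For each overlap observable $f$, interval $I$ and $\eps>0$ there are $C,c>0$ such that, for any interval $\Lambda$ of $L$ sizes and any non-random $\beta_M\in I$,
\begin{equation}
P\Big(\Big|\frac1L\sum_{M\in\Lambda}\big(\la f\ra_{M,\beta_M}-E_{M,\beta_M}(f)\big)\Big|>\eps\Big)\le Ce^{-c\sqrt L}.
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Apply the proposition at each point of a grid in $I$ of mesh $N^{-2}$. The total probability of failure is $O(N^2e^{-c\sqrt{L_N}})$, which is summable. On $\Omega_N$ we have $|H_M|\le3N/2$ for all $M\le N$, so that $\la f\ra_{M,\beta}$ is Lipschitz in $\beta$ with constant $O(N)$. By \eqref{eq:TV} so is its mean. The Borel--Cantelli lemma now shows that almost surely
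\[
\sup_{\beta\in I}\Big|\frac1{L_N}\sum_{N-L_N<M\le N}\big(\la f\ra_{M,\beta}-E_{M,\beta}(f)\big)\Big|\longrightarrow0 .
\]
Use countably many intervals $I$ and a countable dense family of observables $f$, and then apply (A) to the non-random terms.
\end{proof}

Observables which involve the first $r$ spins require another step, since the couplings of these spins are reused at every size. Write $\Av_r$ for the average over the couplings which touch $\{1,\dots,r\}$. The next lemma, proved in the appendix, says that the dependence on these couplings can hardly be predicted from a noticeably smaller system.

\begin{lem}\label{lem:hermite}
Fix $\beta$ and an observable $\varphi$ with $|\varphi|\le1$, and let $D_M=\la\varphi\ra_{M,\beta}-\Av_r\la\varphi\ra_{M,\beta}$. There is $C$ such that, for all integers $d\ge1$ and $1\le k\le M-r$,
\begin{equation}
\Av\Big(\Av(D_M|\F_{M-k})^2\Big)\le e^{-kd/M}+\frac{(Cd)^{4(d+1)}}M .
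\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Take $k=\lfloor N(\ln N)^{-1/4}\rfloor$ and $d=\lfloor(\ln N)^{1/2}\rfloor$. For $2k\le M\le N$ the bound of the lemma is at most $Ce^{-c(\ln N)^{1/4}}$, and the sizes $M<2k$ are a vanishing fraction of all. Markov's inequality, and \eqref{eq:azuma} with $Y_M=D_M/2$, give for each $\eps>0$
\[
P\Big(\Big|\frac1N\sum_{M\le N}D_M\Big|>\eps\Big)\le C_\eps\,e^{-c_\eps(\ln N)^{1/4}}.
\]
This is summable along $N=\lfloor(1+\eta)^j\rfloor$, for every $\eta>0$. As the $D_M$ are bounded, it follows that $N^{-1}\sum_{M\le N}D_M\to0$ almost surely.

By \eqref{eq:reduce} in the appendix, $\Av_r\la\varphi\ra_{M,\beta}$ is approximated, uniformly in $J$ and to any desired accuracy for large $M$, by the Gibbs expectation of a fixed overlap observable in the system of spins $r+1,\dots,M$. That is an SK system with couplings $(J_{r+i,r+j})$ at the inverse temperature $\beta\sqrt{1-r/M}$. Proposition~\ref{prop:window} applies to these systems, and gives
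\[
\frac1N\sum_{M\le N}\big(\Av_r\la\varphi\ra_{M,\beta}-E_{M,\beta}(\varphi)\big)\longrightarrow0\qquad\text{almost surely.}
\]
Conclude by \eqref{eq:mean}, using a countable dense family of observables.
\end{proof}

\section{Averages over the temperature}

Statement (B) says that the configurations favored at two temperatures are unrelated. It leaves open whether their weights are. Proposition~\ref{prop:GG} was formulated with several temperatures in order to settle this.

\begin{proof}[Proof of Theorem~\ref{thm:temp}]
Take $A$ to be the sure event and $k=\lfloor\sqrt N\rfloor$. Consider a subsequential limit of the joint overlap array at $\beta_1,\dots,\beta_d$. By (B), overlaps between different temperatures vanish. Hence the terms of \eqref{eq:main} with $b_l\ne b_1$ drop out, although $F$ may still depend on those replicas.

Weight the law of the array at $\beta_1$ by any positive continuous function of finitely many overlaps at the other temperatures, and normalize. The weighted law satisfies \eqref{eq:GG} with $\zeta=\zeta_{\beta_1}$, and has the other properties required in Lemma~\ref{lem:unique}. It therefore coincides with the unweighted law. The same holds for each $\beta_j$, so the $d$ arrays are independent. This proves \eqref{eq:indep} for overlap observables.

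For general observables, taken with a common $r$, replace each $\la\varphi_j\ra_{N,\beta_j}$ by the function $\Psi_m$ of Lemma~\ref{lem:cavity}, with its own group of replicas. The error is $O(m^{-1/2})+o(1)$. The average $\Av_r$ of the product is, up to $o(1)$, a continuous function of the joint overlap matrix of the reduced systems. When the overlaps between groups vanish, the Gaussian fields of the groups are independent, and this function is the product of the corresponding functions $f_m$ of \eqref{eq:reduce}. By \eqref{eq:TV} the inverse temperatures $\beta_j\sqrt{1-r/N}$ may be replaced by $\beta_j$. Apply (B) and the case already treated, and let $m\to\infty$.

Finally, the mean square of $\int_I(\la\varphi\ra_{N,\beta}-E_\beta(\varphi))\,d\beta$ is an integral over $I\times I$. Its integrand is bounded, and by \eqref{eq:indep} it tends to zero off the diagonal.
\end{proof}

\section{Comments}

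The stability found in \cite{AC} makes the quenched state an invariant measure for the operation of adding a spin. We have shown that, among the many invariant measures, it is the one which the orbit of almost every sample follows. In particular the Parisi measure can be read off from one array of couplings, although for $\beta>1$ the overlap distribution at a single size is not self-averaging.

Several questions are not settled here. The constant in Theorem~\ref{thm:memory} comes from compactness, so we obtain no rate of convergence. In particular we do not obtain the $O(1/N)$ rate considered in \cite{AC} for the stability identities. We do not claim that the window $(\ln N)^2$ is optimal, and we do not know whether Theorem~\ref{thm:meta} holds for all $\beta$ at once.

For temperature averages we have only convergence in mean square, on fixed intervals. By \eqref{eq:TV}, intervals of length $o(N^{-1/2})$ produce no averaging at all. We do not determine at which scale averaging sets in.

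The absence of an external field is used through the gauge symmetry. With a field we would expect Theorem~\ref{thm:meta} to fail in the manner found in \cite{K}, since all states should then share a component which changes only on the scale of $N$. We have not proved this.

\appendix
\section{Appendix}

We supply the two estimates concerning the first $r$ spins. The first is the usual continuity of the cavity map, proved by sampling as in \cite{ArC}. Let $\la-\ra'$ now denote the Gibbs state of the spins $r+1,\dots,N$, with the other spins deleted. Let $q'$ be its overlaps, and put $h_i(\sigma)=N^{-1/2}\sum_{r<j\le N}J_{ij}\sigma_j$ for $i\le r$.

\begin{lem}\label{lem:cavity}
Fix $\beta$ and an observable $\varphi$ of $n$ replicas with $|\varphi|\le1$. For each $m$ there is a continuous function $\Psi_m$, with $|\Psi_m|\le1$, of the overlaps $q'$ and the fields $h_i$ of $mn$ replicas, such that uniformly in the remaining couplings
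\[
\Av_r\big\la\,|\la\varphi\ra_{N,\beta}-\Psi_m|\,\big\ra'\le Cm^{-1/2}+o(1)\qquad(N\to\infty).
\]
\end{lem}

\begin{proof}
Dropping the couplings among the first $r$ spins, and replacing $q$ by $q'$, costs $o(1)$. Summation over these spins then turns $\la\varphi\ra$ into $\la\bar\varphi w\ra'/\la w\ra'$. Here
\[
w=\prod_{l\le n}\prod_{i\le r}\cosh\beta h_i(\sigma^l)\ge1,
\]
and $\bar\varphi$ is the average of $\varphi$ over independent spins with means $\tanh\beta h_i(\sigma^l)$. Let $\Psi_m$ be the ratio of the sample means of $\bar\varphi w$ and of $w$ over $m$ independent $n$-tuples of replicas. Since $\la w\ra'\ge1$ and $|\Psi_m|\le1$, the error in the ratio is at most the sum of the errors in the two means. Each of these has expectation at most $(\Av_r\la w^2\ra'/m)^{1/2}\le Cm^{-1/2}$.
\end{proof}

Under $\Av_r$ the $h_i$ are independent Gaussian fields with covariance $(1-r/N)q'$. Let $f_m(q')$ be the average of $\Psi_m$ over fields with covariance $q'$. It is continuous, and so
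\begin{equation}\label{eq:reduce}
\big|\Av_r\la\varphi\ra_{N,\beta}-\la f_m\ra'\big|\le Cm^{-1/2}+o(1),\qquad\text{uniformly in }J .
\end{equation}
By (A) and \eqref{eq:TV}, $\Av\la f_m\ra'\to E_\beta(f_m)$. In the limit the fields are $h_i(v^l)+(1-\|v^l\|^2)^{1/2}z_i^l$, with independent standard Gaussian $z_i^l$. The same sampling estimate applies to them. As $\|v\|$ is constant, the average over $z$ multiplies the weight \eqref{eq:limit} by a constant. Hence $E_\beta(f_m)\to E_\beta(\varphi)$ as $m\to\infty$, which proves \eqref{eq:mean}.

The second estimate uses the Hermite expansion, as in Chatterjee's treatment of disorder chaos \cite{Ch}. Here the terms are sorted by the number of sites they involve.

\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
Expand $\Phi=\la\varphi\ra_{M,\beta}$ in orthonormal Hermite polynomials of the couplings. These are indexed by multigraphs $\gamma$ on $\{1,\dots,M\}$, and the coefficients satisfy $\sum c_\gamma^2\le1$. Call $1,\dots,r$ the roots, and let $v(\gamma)$ be the number of other vertices which $\gamma$ touches. Then $D_M$ consists of the terms in which $\gamma$ touches a root. Only these are considered below.

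Conditioning on $\F_{M-k}$ retains the multigraphs which avoid the last $k$ sites. By the symmetry among the sites other than the roots,
\[
\Av\Big(\Av(D_M|\F_{M-k})^2\Big)\le\sum_\gamma c_\gamma^2\,(1-k/M)^{v(\gamma)}\le e^{-kd/M}+\sum_{v(\gamma)\le d}c_\gamma^2 .
\]
Reversing all the couplings at a site which is not a root leaves $\Phi$ unchanged. So $c_\gamma=0$ unless all such sites have even degree. Since a root is touched, a contributing $\gamma$ with $v(\gamma)=v$ has total degree at least $2v+1$, and hence at least $v+1$ edges. It thus contains a multigraph $\gamma_0$ with exactly $v+1$ edges and with $v(\gamma_0)\le v$. There are at most $M^v(v+r)^{2(v+1)}$ such $\gamma_0$.

Let $\partial_{\gamma_0}$ be the derivative in the couplings listed by $\gamma_0$. The rule for differentiating Hermite polynomials gives $\sum_{\gamma\supset\gamma_0}c_\gamma^2\le\Av\big((\partial_{\gamma_0}\Phi)^2\big)$. Each differentiation of a Gibbs expectation over $n'$ replicas adds one replica and multiplies the bound on the integrand by at most $2n'\beta/\sqrt M$. Hence $|\partial_{\gamma_0}\Phi|\le(2\beta(n+v)/\sqrt M)^{v+1}$, and
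\[
\sum_{v(\gamma)\le d}c_\gamma^2\le\frac1M\sum_{v=0}^d\big(2\beta(n+v)(r+v)\big)^{2(v+1)}\le\frac{(Cd)^{4(d+1)}}M .\qedhere
\]
\end{proof}

\end{document}
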